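# Subsidized Prediction Markets with a Floor on Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimitrov, Sami and Epelman proved that a truthful, sybilproof prediction market with bounded expected subsidy must sometimes offer exponentially small rewards if it serves traders of every degree of risk aversion. We ask which traders are responsible, and find that it is the least risk-averse ones. We keep their model (a binary event, myopic traders, rewards that ignore the values of later reports) and let rewards share a random draw. We measure a market's *strength* by the worst-case utility that a trader loses per squared reporting error when there are at most $n$ reports. If all that is known is that traders are at least as risk averse as a utility function $W$, the best strength is $\lambda^{-n}e^{o(n)}$, where $\lambda=\inf_{x>0}W(2x)/W(x)$. Any positive lower bound on absolute risk aversion removes the exponential decay: the best strength is $\Theta(1/(n^2\log n))$. If absolute risk aversion lies in $[a,b]$ with $0<a<b$, the best strength is $\Theta(n^{-1/2})$. Arbitrarily small payments achieve this rate exactly when $b\le 3a$.

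## 1 Introduction and Related Work

A subsidized prediction market pays traders for improving a public forecast. Hanson's market scoring rule [9] does this with a fixed budget, and the incentive it gives a risk-neutral trader does not depend on how many others take part.

Dimitrov, Sami and Epelman [6, 7] showed that unknown risk aversion changes this picture. They require myopic truthfulness, sybilproofness and a bounded expected subsidy, for all concave utility functions. Their mechanism meets these requirements by scaling rewards by $4^{-n}$, where $n$ is the number of reports, and they prove that some exponential decay is necessary. The proof begins with extremely risk-averse traders, who refuse any chance of a loss. This suggests that excluding such traders would repair the market.

In this paper we ask: *Which traders force the exponential decay?* We show that an upper bound on risk aversion does not remove the decay, however small the bound is. A positive lower bound on absolute risk aversion does remove it, even though the extremely risk-averse traders remain.

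The reason is that risk aversion can be turned against a sybil attack. If a single draw settles all lottery tickets, a second identity gives a trader little additional chance of winning. It mostly doubles her prize when she has already won, and a risk-averse trader puts little value on that.

The table gives the best possible *strength*, which is the worst-case utility loss per squared reporting error (Section 2). The mechanism of [6] has strength $4^{-n}$.

| What is known about every trader | Best strength |
|---|---|
| Relative risk aversion at least $\gamma$, $0\le\gamma<1$ | $2^{-(1-\gamma)n+o(n)}$ |
| Relative risk aversion at least $1$ | $e^{-\Theta(\sqrt n)}$ |
| Relative risk aversion at least $\gamma>1$ | $n^{-\Theta(1)}$ |
| Absolute risk aversion at least $a>0$ | $\Theta(1/(n^2\log n))$ |
| Absolute risk aversion in $[a,b]$, $0<a<b$ | $\Theta(n^{-1/2})$ |
| Absolute risk aversion in $[0,b]$, $b>0$ | exponential decay with base $\sqrt2$ |

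In the fourth row, every trader can expect nearly a $1/n$ share of the whole subsidy. In the fifth, the rate could not be improved even by dropping sybilproofness. We also determine the exponential base for a general lower bound, and for a general smooth pair of strictly ordered bounds with limits on the payments.

### 1.1 Related Work

The closest work is [6] and its journal version [7]. We take from [6] the model, the use of Allen's sweepstakes [2] with Brier's score [4], and the observation that unbounded risk aversion forces nonnegative rewards. Fortnow and Sami [8] avoid the impossibility for one restricted class, traders who are risk neutral up to a hard budget, using deposits. Liu and Saona [10] design optimal scoring rules for a single forecaster whose risk aversion is known.

Mazorra and Della Penna [11] show that when risk-neutral agents share a reward equally, the largest sybilproof share is a $2^{-(n-1)}$ fraction. The recursion in Section 4 is a concave version of their halving argument. Chen, Papadimitriou and Roughgarden [5] study sybilproof rewards for risk-averse miners. Their impossibility result concerns lotteries with at most one winner, where risk aversion does not affect the sybil constraint.

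Random payments are a classical way to relax incentive constraints for risk-averse agents; see Arnott and Stiglitz [3]. We know of no earlier use of correlation across identities to deter sybils. We also use Pratt's comparison of risk aversion [12] and Savage's representation of proper scoring rules by convex functions [13]. Strength is a version of strong properness [1].

## 2 Model, Notation, and Definitions

Traders make reports $r_1,\dots,r_n\in[0,1]$ about an outcome $\omega\in\{0,1\}$. Any report is accepted, and identities are not verified. With history $\mu_i=(r_1,\dots,r_{i-1})$, report $i$ earns $\rho(r_i,\mu_i,n,\omega)$. For each choice of arguments this is a bounded random variable, determined by the mechanism's own coins. Different rewards may use the same coins.

A *value function* is a concave nondecreasing $V:\mathbb R\to\mathbb R$ with $V(0)=0<V(1)$. The designer knows only a class $\mathcal V$ that contains the traders' value functions. Suppressing $n$ and $\mu_i$, write
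$$F_V(r;p)=E_{\omega\sim p}\,V(\rho(r,\mu_i,n,\omega)),$$
where the expectation includes the coins. A mechanism is *admissible for* $\mathcal V$ if the following properties from [6] hold for all $V\in\mathcal V$, all beliefs $p$, and all $n,i,\mu_i$.

**P1: Myopic strategyproofness.** The unique maximizer of $F_V(\cdot\,;p)$ is $p$, and $F_V(p;p)\ge0$.

**P2: Sybilproofness.** For all $r,r'$,
$$F_V(p;p)\ge E_{\omega\sim p}V\big(\rho(r,\mu_i,n+1,\omega)+\rho(r',(\mu_i,r),n+1,\omega)\big).$$

**P3: Bounded subsidy.** For every sequence of reports, the expected total reward is at most a constant $\beta>0$.

Our mechanisms satisfy P2 for any number $k\ge2$ of consecutive reports, with $n+k-1$ reports in total. They satisfy P3 conditionally on each outcome. Our impossibility results use only $k=2$, and use P3 only when all reports equal $1/2$ and $\omega$ is uniform.

**Strength:** Expected money can be a poor measure of incentives. A flat payment rewards no information, and a rare large prize may be worth little to a risk-averse trader. We therefore define the *strength* $s_n$ as the largest $s$ such that
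$$F_V(p;p)-F_V(r;p)\ge s\,V(1)\,(p-r)^2$$
for all $V\in\mathcal V$, all $p,r$, and all histories in markets with at most $n$ reports. It is nonincreasing in $n$.

Strength gives a lower bound on the normalized expected reward of [6], which is expected reward divided by expected entropy reduction. Suppose a signal moves a trader's belief from $p_0$ to a random posterior $p$. The entropy reduction, in nats, is at most $\operatorname{Var}(p)/(p_0(1-p_0))$. Taking $r=p_0$ above shows that her expected utility is at least $s_nV(1)\operatorname{Var}(p)$. Since $V(x)\le V'_+(0)x$, her normalized expected reward is $\Omega(s_np_0(1-p_0))$.

**Floors:** A *floor* is a strictly increasing value function $W$, scaled so that $W'_+(0)=1$. The class $\mathcal V(W)$ consists of the value functions $\varphi\circ W$ with $\varphi$ concave and nondecreasing. These are the traders at least as risk averse as $W$. For each of them,
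$$V(x)/W(x)\ \text{ is nonincreasing on }(0,\infty).\tag{1}$$
We set
$$\lambda(W)=\inf_{x>0}\frac{W(2x)}{W(x)}\in[1,2].$$

A lower bound $a$ on absolute risk aversion corresponds to the floor $W_a(x)=(1-e^{-ax})/a$. The floor $W_0(x)=x$ gives the setting of [6]. A lower bound $\gamma\ge0$ on relative risk aversion, at initial wealth 1, corresponds to
$$R_\gamma(x)=\frac{(1+x)^{1-\gamma}-1}{1-\gamma},\qquad R_1(x)=\ln(1+x)\qquad(x\ge0).$$
We put $R_\gamma(x)=x$ for $x<0$.

**Bands:** Write $A_V=-V''/V'$. Let $W$ and $U$ be $C^2$ value functions with positive derivatives, $W'(0)=U'(0)=1$, and $A_W<A_U$ everywhere. The *band* $\mathcal V(W,U)$ consists of the $C^2$ value functions with $V'>0$, $V'(0)=1$ and $A_W\le A_V\le A_U$. From $V'(x)=\exp(-\int_0^xA_V)$ we get
$$U(x)\le V(x)\le W(x)\le x,\qquad V'/W'\ \text{ is nonincreasing},\tag{2}$$
and $U(x)<W(x)$ for $x\ne0$.

For bands we also require every reward to lie in a given interval $I$ with $0$ in its interior, where $I=\mathbb R$ is allowed. We set
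$$\Lambda(x)=\frac{W(2x)-2U(x)}{W(x)-U(x)},\qquad \lambda(W,U,I)=\inf_{x\in I\setminus\{0\}}\Lambda(x)\le2.$$
Thus $\Lambda(x)<1$ says that a second prize $x$ is worth less to the boldest trader than a first prize $x$ is worth to the most cautious.

Asymptotic notation refers to $n\to\infty$, with all other parameters fixed.

## 3 Proposed Mechanisms

Both mechanisms use the score $B(r,\omega)=1-(r-\omega)^2\in[0,1]$, which satisfies
$$E_{\omega\sim p}[B(p,\omega)-B(r,\omega)]=(p-r)^2.\tag{3}$$

### 3.1 A Sweepstakes with a Common Draw

Fix a floor $W$. Choose prizes $0<M_1\le M_2\le\cdots$ and numbers $\ell_1\ge\ell_2\ge\cdots$ with $\ell_n\ge W(2M_n)/W(M_n)$. Put
$$\beta_0=\min(\beta,M_1),\qquad \Pi_n=\ell_1\cdots\ell_n,\qquad h_n=\frac{\beta_0}{nM_n\Pi_n}\le1.$$

1. Traders report in sequence, and then $\omega$ is observed.
2. One number $\xi$ is drawn uniformly from $[0,1]$.
3. If there are $n$ reports, a report $r$ earns $M_n$ when $\xi\le h_n\frac{n+B(r,\omega)}{n+1}$, and earns nothing otherwise.

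**Theorem 1.** *This mechanism is admissible for $\mathcal V(W)$. Every report has expected reward at least $\beta_0/((n+1)\Pi_n)$, and $s_n\ge\min(1,M_1)\,h_n/(n+1)$.*

*Proof.* A report wins with probability between $h_nn/(n+1)$ and $h_n$. This gives the bound on expected reward and P3.

Rewards are nonnegative, and by (3),
$$F_V(p;p)-F_V(r;p)=\frac{h_n}{n+1}V(M_n)(p-r)^2.$$
Concavity gives $V(M_n)\ge\min(1,M_1)V(1)$, and $h_n$ decreases with $n$. This proves P1 and the bound on $s_n$.

For P2, let a trader make $k\ge2$ reports, and put $m=n+k-1$. She wins nothing unless $\xi\le h_m$, so her expected utility is at most $h_mV(kM_m)$. By concavity of $W$,
$$W(kM_m)\le\big(1+(k-1)(\ell_m-1)\big)W(M_m)\le\ell_m^{k-1}W(M_m)\le\frac{\Pi_m}{\Pi_n}\cdot\frac{M_m}{M_n}W(M_n).$$
Since $kM_m\ge M_n$, property (1) gives the same inequality between the two ends with $V$ in place of $W$. Hence
$$h_mV(kM_m)\le\frac nm\,h_nV(M_n)\le\frac n{n+1}\,h_nV(M_n)\le F_V(p;p).\qquad\square$$

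**Corollary 1.** *There are admissible mechanisms with the following guarantees.*

*(a) For any class $\mathcal V(W)$: $s_n\ge\lambda(W)^{-n}e^{-o(n)}$.*

*(b) For $\mathcal V(W_a)$ with $a>0$, and any $\varepsilon\in(0,1)$: $s_n=\Omega(1/(n^2\log n))$, prizes are $O(\log n)$, and every report has expected reward at least $(1-\varepsilon)\beta/(n+1)$.*

*(c) For $\mathcal V(R_1)$: $s_n\ge e^{-O(\sqrt n)}$. For $\mathcal V(R_\gamma)$ with $\gamma>1$: $s_n=\Omega(n^{-2-2/(\gamma-1)})$.*

*Proof.* (a) The ratio $W(2x)/W(x)$ is continuous, is at most 2, and tends to 2 as $x\downarrow0$. So there is a nondecreasing sequence of points along which it is nonincreasing and tends to $\lambda(W)$. Let $M_n$ run through this sequence slowly enough that $M_n=O(n)$, and let $\ell_n$ be the ratio at $M_n$. Then $\Pi_n=\lambda(W)^ne^{o(n)}$.

(b) Here $W_a(2x)/W_a(x)=1+e^{-ax}$. Take $M_n=M_1+(2/a)\ln n$ and $\ell_n=1+e^{-aM_1}/n^2$. For large $M_1$ we have $\beta_0=\beta$ and $\Pi_n\le\exp(2e^{-aM_1})\le1/(1-\varepsilon)$.

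(c) For $R_1$, take $M_n=e^{\sqrt n}$ and $\ell_n=1+1/\sqrt n$. This is allowed because $R_1(2x)\le R_1(x)+\ln2$, and it gives $\Pi_n\le e^{2\sqrt n}$. For $\gamma>1$, take $M_n=(n+1)^{2/(\gamma-1)}-1$ and $\ell_n=(1-(n+1)^{-2})^{-1}$. This is allowed because $R_\gamma<1/(\gamma-1)$, and it gives $\Pi_n\le2$. $\square$

For $\gamma<1$ we have $\lambda(R_\gamma)=2^{\alpha}$, where $\alpha=1-\gamma$. Indeed, the ratio tends to $2^\alpha$ at infinity. It is never smaller, because $(2+2x)^\alpha-(1+2x)^\alpha\le2^\alpha-1$.

### 3.2 A Market Scoring Rule with a Common Ticket

Traders in a band accept some risk of loss. We can therefore run a randomized market scoring rule, and make each identity buy a ticket in a common lottery. When $\lambda(W,U,I)<1$, the ticket can be priced so that every trader wants one and no trader wants two.

**Theorem 2.** *Let $\lambda=\lambda(W,U,I)$. If $\lambda<1$, some mechanism with rewards in $I$ is admissible for $\mathcal V(W,U)$ and has $s_n=\Omega(n^{-1/2})$. If $\lambda\ge1$, then for every $\ell>\lambda$ some such mechanism has $s_n=\Omega(\ell^{-n/2})$.*

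It suffices to fix $\ell\ge1$ with $\ell>\lambda$ and $\ell\neq2$, and to obtain $s_n=\Omega((n\ell^n)^{-1/2})$. We first choose the ticket.

**Lemma 1.** *There are $M\in I$, $c\in\mathbb R$ and $\delta>0$ such that, for every $V\in\mathcal V(W,U)$, the numbers $g_k=V(kM)-kc$ satisfy*
$$g_1\ge\delta,\qquad g_k+k\delta\le\ell^{k-1}(g_1-\delta)\quad(k\ge2).$$

*Proof.* We begin with $k\le2$. If $\ell>2$, take $M=0$, $c=-1$ and $\delta=(\ell-2)/(\ell+2)$.

If $\ell<2$, choose $M\in I\setminus\{0\}$ with $\Lambda(M)<\ell$. This means that
$$T:=W(2M)-\ell W(M)<(2-\ell)U(M).$$
Put $\tau=V'(M)/W'(M)$ and $f=V-\tau W$. By (2), $f$ is maximized at $M$. Thus $f(M)\ge f(0)=0$ and $f(2M)\le f(M)\le\ell f(M)$, so
$$V(2M)-\ell V(M)\le\tau T.$$

If $M>0$, then $0<\tau\le1$, so $\tau T\le\max(T,0)<(2-\ell)U(M)$. If $M<0$, then $\tau\ge1$ and $T<0$, so $\tau T\le T<(2-\ell)U(M)$. In either case there is a $\delta>0$, independent of $V$, with
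$$V(2M)-\ell V(M)\le(2-\ell)U(M)-4\delta.$$
Set $c=U(M)-\delta$. Then $g_1\ge\delta$ by (2), and the last display rearranges to $g_2+2\delta\le\ell(g_1-\delta)$.

For larger $k$, put $v=g_1-\delta\ge0$. The sequence $y_k=g_k+k\delta$ is concave, with $y_1\ge v$ and $y_2\le\ell v$. Therefore
$$y_k\le(k-1)y_2-(k-2)y_1\le\big(1+(k-1)(\ell-1)\big)v\le\ell^{k-1}v.\qquad\square$$

Choose $C\ge0$ with $U(x)\ge x-Cx^2$ on $[-1,1]$. Then choose $\varepsilon\in(0,\frac12]$, and after it $\kappa\in(0,\frac12]$, so that
$$2\varepsilon+4C\varepsilon^2\le\delta,\quad[-2\varepsilon,2\varepsilon]\subseteq I,\quad\varepsilon\le\tfrac\beta2,\quad|c|\sqrt\kappa\le\varepsilon,\quad\kappa(|M|+|c|)\le\tfrac\beta2.$$
Put $q_n=\kappa/(n\ell^n)$, $\sigma_n=\varepsilon\sqrt{q_n}$ and $r_0=1/2$. Note that $|c|q_n\le\sigma_n\le\varepsilon$. The mechanism is as follows.

1. Traders report in sequence, and then $\omega$ is observed.
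2. One coin is tossed. With probability $q_n$, every report earns $M$.
3. Otherwise report $i$ earns $\sigma_nZ_i-cq_n$, where $Z_i\in\{-1,1\}$ is drawn with mean $B(r_i,\omega)-B(r_{i-1},\omega)$.

*Proof of Theorem 2.* The payments in step 3 have absolute value at most $2\sigma_n\le2\varepsilon$, so all rewards lie in $I$. The means of the $Z_i$ telescope. The expected subsidy is therefore at most $nq_n(|M|+|c|)+\sigma_n\le\beta$, which is P3.

Since $V'\ge U'(1)$ on $[-1,1]$, equation (3) gives
$$F_V(p;p)-F_V(r;p)=\frac{1-q_n}2\big(V(\sigma_n-cq_n)-V(-\sigma_n-cq_n)\big)(p-r)^2\ge\frac{U'(1)\sigma_n}2(p-r)^2.$$
As $V(1)\le1$, this proves truthfulness and the required bound on $s_n$.

Let $d=(p-r_{i-1})^2\le1$. An honest report has $E_{\omega\sim p}Z_i=d$, so
$$\begin{aligned}F_V(p;p)&\ge q_nV(M)+(1-q_n)(\sigma_nd-cq_n-4C\sigma_n^2)\\&\ge\sigma_nd+q_n\big(g_1-\sigma_n-|c|q_n-4C\varepsilon^2\big)\\&\ge\sigma_nd+q_n(g_1-\delta).\end{aligned}\tag{4}$$
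This is nonnegative, which completes P1.

Now let the trader make $k\ge2$ consecutive reports, and put $m=n+k-1$. By telescoping and (3), the sum of her $Z$'s has mean at most $d$. Using $V(x)\le x$ in step 3, her expected utility is at most
$$q_mV(kM)+(1-q_m)(\sigma_md-kcq_m)\le\sigma_md+q_m(g_k+k\delta)\le\sigma_md+q_m\ell^{k-1}(g_1-\delta).$$
Since $\sigma_m\le\sigma_n$ and $q_m\ell^{k-1}\le q_n$, comparison with (4) proves P2. $\square$

## 4 Impossibility Results

**Theorem 3.** *Every mechanism admissible for $\mathcal V(W)$ has $s_n=O(\lambda(W)^{-n})$ and $s_n=O(n^{-2})$. Moreover:*

*(a) If $W=W_a$ with $a>0$, then $s_n=O(1/(n^2\log n))$.*

*(b) If $W=R_1$, then $s_n\le e^{-\Omega(\sqrt n)}$.*

*(c) If $W=W_a$ with $a>0$, and the rewards of different reports are independent given $\omega$, then $s_n=O((2/3)^n)$.*

Part (c) shows that correlated rewards are essential to Corollary 1(b).

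**Theorem 4.** *Let $\lambda=\lambda(W,U,I)$. Every mechanism with rewards in $I$ that satisfies P1 and P3 for $\mathcal V(W,U)$ has $s_n=O(n^{-1/2})$. If it also satisfies P2 and $\lambda\ge1$, then $s_n=O(\lambda^{-n/2})$. Both statements hold already for the two-element class $\{W,U\}$.*

Both proofs follow the histories in which every report is $1/2$. Let $X_{n,i}$ be the reward of the $i$th of $n$ such reports, with $\omega$ uniform. Put
$$u_{n,i}=EW(X_{n,i}),\qquad u_n=\min_iu_{n,i}.$$
P1, P3 and $W(x)\le x$ give
$$0\le u_{n,i}\le EX_{n,i},\qquad\sum_iEX_{n,i}\le\beta,\qquad u_n\le\beta/n.\tag{5}$$
A trader of type $W$ with belief $1/2$ may report $1/2$ twice. P2 and concavity therefore give
$$u_{n,i}\ge EW(X_{n+1,i}+X_{n+1,i+1})\ge\tfrac12EW(2X_{n+1,i})+\tfrac12EW(2X_{n+1,i+1}).\tag{6}$$
These inequalities bound the utility of an uninformed trader. The lemmas below show that this utility in turn bounds the strength.

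### 4.1 Floors

**Lemma 2.** *In a mechanism admissible for $\mathcal V(W)$, every report in $(0,1)$ earns an almost surely nonnegative reward under both outcomes. Furthermore,*
$$\sum_{m>n}s_m\le\frac{16\,u_n}{W(1)}.$$

*Proof.* Let $X$ be the reward for an honest report in $(0,1)$. For every $t>0$ the class contains $\min(W,t)$, so P1 gives $0\le t+E\min(W(X),0)$. Letting $t\downarrow0$ proves the first claim.

For the second claim, we let a trader hedge one identity with another. In position $i$ of the history above, she reports $1/2$ and then $r\in(0,1)$, in a market with $n+1$ reports. Let $T_\omega$ and $S_\omega(r)$ be the expected $W$-values of the first and second rewards, taken separately, given $\omega$. Both rewards are nonnegative, so their sum is worth at least as much as either one. By P2 at belief $1/2$,
$$u_{n,i}\ge\tfrac12\big(T_0+S_1(\tfrac34)\big),\qquad u_{n,i}\ge\tfrac12\big(S_0(\tfrac14)+T_1\big).\tag{7}$$

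Put $\Delta_\omega=S_\omega(\frac34)-S_\omega(\frac12)$ and $s=s_{n+1}W(1)$. Truthfulness at belief $1/2$ gives $\Delta_0+\Delta_1\le0$. Strength at belief $3/4$ gives $(\Delta_0+3\Delta_1)/4\ge s/16$. Hence $\Delta_1\ge s/8$. Symmetrically, $S_0(\frac14)-S_0(\frac12)\ge s/8$.

Averaging the two inequalities in (7) now yields
$$u_{n,i}\ge\tfrac12(u_{n+1,i}+u_{n+1,i+1})+s/16.$$
Thus $u_n\ge u_{n+1}+s_{n+1}W(1)/16$, and summing proves the claim. $\square$

*Proof of Theorem 3.* Each $X_{n,i}$ is nonnegative, so (6) gives $u_n\ge\lambda(W)u_{n+1}$. Hence $u_n\le\beta\lambda(W)^{1-n}$, and Lemma 2 gives the first bound.

The finer bounds use the fact that large prizes consume the subsidy. Suppose that $K>0$ and $\eta\ge0$ satisfy $W(2x)\ge(1+\eta)W(x)$ on $[0,K]$. For $x>K$, concavity gives $W(x)\le xW(K)/K$. So for all $x\ge0$,
$$W(2x)\ge(1+\eta)W(x)-\eta\,x\,W(K)/K.\tag{8}$$

Fix $n$. Define weights $\pi_{n,i}=1/n$ for $1\le i\le n$, and $\pi_{m+1,i}=(\pi_{m,i}+\pi_{m,i-1})/2$ for $m\ge n$, where out-of-range weights are zero. Each $\pi_m$ is a probability vector on $\{1,\dots,m\}$ with entries at most $1/n$. By (5), $\sum_i\pi_{m,i}EX_{m,i}\le\beta/n$.

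Let $\bar u_m=\sum_i\pi_{m,i}u_{m,i}$ and $z=\beta W(K)/(nK)$. Averaging (6) with these weights and applying (8) gives
$$\bar u_m-z\ge(1+\eta)(\bar u_{m+1}-z).$$
Since $\bar u_n\le\beta/n$, we get $u_{2n}\le\bar u_{2n}\le z+(1+\eta)^{-n}\beta/n$. Also $ns_{3n}\le\sum_{m>2n}s_m$. By Lemma 2,
$$s_{3n}\le\frac{16\beta}{W(1)\,n^2}\left(\frac{W(K)}K+(1+\eta)^{-n}\right).\tag{9}$$
Strength is nonincreasing, so it suffices to bound $s_{3n}$. Taking $K=1$ and $\eta=0$ gives $s_n=O(n^{-2})$.

(a) For $n\ge2$, take $K=(\ln n)/(2a)$ and $\eta=e^{-aK}=n^{-1/2}$. The bracket in (9) is at most $2/\ln n+n^{-1/2}$.

(b) Take $K=e^{\sqrt n}$, so that $1\le R_1(K)\le2\sqrt n$. On $[0,K]$,
$$R_1(2x)-R_1(x)\ge\frac x{1+2x}\ge\frac{\min(x,1)}3,\qquad R_1(x)\le2\sqrt n\,\min(x,1).$$
We may therefore take $\eta=1/(6\sqrt n)$, and the bracket in (9) is $e^{-\Omega(\sqrt n)}$.

(c) By (5), some $u_{n,i}$ is at most $1/(4a)$. Write $u'=u_{n+1,i}$ and $u''=u_{n+1,i+1}$. Nonnegativity and the first inequality of (6) give $u',u''\le u_{n,i}$. We use the identity
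$$W_a(x+y)=W_a(x)+W_a(y)-aW_a(x)W_a(y).$$
Conditioning on $\omega$ at most doubles the mean of a nonnegative variable. Conditional independence therefore gives
$$u_{n,i}\ge u'+u''-2au'u''\ge\tfrac32\min(u',u'').$$
Repeating this from the smaller of $u'$ and $u''$ shows that $u_m=O((2/3)^m)$. Lemma 2 completes the proof. $\square$

### 4.2 Bands

Rewards may now be negative, so the hedging argument is unavailable. We use the nonnegative function $D=W-U$ instead. Fix $n$ and $i$, let the earlier reports equal $1/2$, and write $G_V(p)=F_V(p;p)$.

**Lemma 3.** *If P1 and P3 hold for $\{W,U\}$, then $G_W(\frac14)$ and $G_W(\frac34)$ are at most $C'\sqrt{u_{n,i}}$, where $C'$ depends only on $W$, $U$ and $\beta$.*

*Proof.* Let $D_\omega(p)\ge0$ be the expectation of $D(\rho(p,\mu_i,n,\omega))$ given $\omega$, and put
$$H(p)=G_W(p)-G_U(p)=pD_1(p)+(1-p)D_0(p).$$
By P1, each $G_V$ is the maximum of the affine functions $F_V(r;\cdot)$. It is thus convex, and Lipschitz on $[\frac14,\frac34]$. Wherever it is differentiable, its derivative at $p$ is the slope of $F_V(p;\cdot)$.

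It follows that $H'=D_1-D_0$ almost everywhere, so $pH'\le H$ and $(1-p)H'\ge-H$. Hence on $[\frac14,\frac34]$ the function $H(p)/p$ is nonincreasing and $H(p)/(1-p)$ is nondecreasing. Since $G_U(\frac12)\ge0$,
$$H(\tfrac14),\,H(\tfrac34)\le\tfrac32H(\tfrac12)\le\tfrac32u_{n,i}.\tag{10}$$

We have $D(0)=D'(0)=0$, $D''(0)>0$, and $D>0$ away from zero. So there is a $c_0>0$ with $D(t)\ge c_0t^2$ for $0<t\le\sqrt\beta$. Fix such a $t$.

By (2), $U/W$ is nonincreasing on $(0,\infty)$. For $x>t$ this gives $D(x)/W(x)\ge D(t)/W(t)\ge c_0t$. For $x\le t$ we have $W(x)\le t$. Thus for all real $x$,
$$W(x)\le t+\frac{D(x)}{c_0t}.$$
Taking expectations and using (10), we obtain $G_W(p)\le t+3u_{n,i}/(2c_0t)$ for $p\in\{\frac14,\frac34\}$. Set $t=\sqrt{u_{n,i}}$, or let $t\downarrow0$ if $u_{n,i}=0$. $\square$

*Proof of Theorem 4.* Apply the definition of strength with $r=1/2$ and $p\in\{\frac14,\frac34\}$, and average. This gives
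$$\frac{s_nW(1)}{16}\le\tfrac12\big(G_W(\tfrac14)+G_W(\tfrac34)\big)-u_{n,i}\le C'\sqrt{u_{n,i}}.$$
So $s_n=O(\sqrt{u_n})$, and (5) gives the first claim.

Now assume P2 and $\lambda\ge1$. By the definition of $\lambda$,
$$W(2x)\ge\lambda W(x)+(2-\lambda)U(x)\qquad(x\in I).$$
We have $\lambda\le2$, and $EU(X_{n+1,j})\ge0$ for every $j$ by P1. Thus (6) gives $u_n\ge\lambda u_{n+1}$, and so $u_n\le\beta\lambda^{1-n}$. $\square$

If $W=W_0$, then $\Lambda\equiv2$ and $G_W$ is expected money. Choose $i$ to minimize $u_{n,i}$. Let the prior be $1/2$, and let only trader $i$ be informed, with posterior $1/4$ or $3/4$. By Lemma 3, her normalized expected reward is $O(2^{-n/2})$. The exponential decay found in [6] therefore needs only two types: a risk-neutral trader, and one whose absolute risk aversion is positive but as small as we like.

We close with the effect of limiting the size of payments.

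**Corollary 2.** *Let $0<a<b$, and consider mechanisms admissible for $\mathcal V(W_a,W_b)$.*

*(a) With unrestricted rewards, the best strength is $\Theta(n^{-1/2})$.*

*(b) If $b\le3a$, the same holds with rewards in $[-L,L]$, for every $L>0$.*

*(c) If $b>3a$, the equation $W_a(2L)-W_a(L)=W_b(L)$ has a unique positive root $L^*$. With rewards in $[-L,L]$, the best strength is $\Theta(n^{-1/2})$ for $L>L^*$, and is exponentially small for $0<L<L^*$.*

*Proof.* Put $\theta=b/a$ and $y=e^{-ax}$. Then $2W_a(x)-W_a(2x)=(1-y)^2/a$. Taylor's formula at $y=1$ gives
$$W_a(x)-W_b(x)=\frac{(1-y)^2}aJ(y),\qquad J(y)=(\theta-1)\int_0^1(1-t)(1-t+ty)^{\theta-2}\,dt.$$
Hence $\Lambda(x)=2-1/J(y)$. We have $J(0)=1-1/\theta<1$ and $J(1)=(\theta-1)/2$. The function $J$ is continuous, and it is strictly increasing when $\theta>2$.

Since $J(0)<1$, we have $\Lambda(x)<1$ for large $x$. If $\theta\le3$, we also have $\Lambda(x)<1$ for all small $x>0$. If $\theta>3$, then $J(1)>1$, so $\Lambda$ is strictly decreasing and crosses 1 at a single point $L^*>0$. In that case $\lambda(W_a,W_b,[-L,L])=\Lambda(L)$. Theorems 2 and 4 now give all three claims. $\square$

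## 5 Conclusion

In the model of [6], the exponential decay of incentives is governed by the least risk-averse trader whom the market must withstand. With only a floor $W$, the base of the decay is $\inf_{x>0}W(2x)/W(x)$, and logarithmic utility is the critical case among floors of constant relative risk aversion. A positive floor on absolute risk aversion makes the decay polynomial. Adding a ceiling gives the rate $n^{-1/2}$, which is optimal even without sybilproofness.

Our mechanisms rely on two features of the model. The subsidy is bounded only in expectation, and a common draw occasionally pays every trader at once. Traders must also bear their own risk, since one who could insure her tickets at fair odds would act as if she were risk neutral. We leave open the best rates when the subsidy must be bounded on every draw.
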